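# Efficient Identification in Linear Structural Causal Models with Bounded-Degree Formulas

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal effect in a linear Gaussian model can be estimated from observational data only if the covariance matrix determines it. The strongest polynomial-time tests for general graphs, instrumental cutsets (IC) and auxiliary cutsets (ACID), search for instruments. Determinantal criteria reach further effects, but the corresponding search is NP-complete. We give a randomized test that covers all identifying formulas of a given degree at once. It accepts only identifiable coefficients, and it accepts every coefficient that has a formula of degree $d$. On a graph with $n$ nodes, its running time is polynomial in $n$ and $\binom{d+\rho+1}{d}$. Here $\rho$ counts the model constraints that remain after those among quadratic expressions are discounted. We have $\rho=0$, for arbitrary in-degree and confounding, whenever no directed path contains two unidentified edges. The test yields a polynomial-time algorithm that strictly subsumes ACID. On a class of graphs where the determinantal search is still NP-complete, this algorithm identifies everything the search would identify.

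## 1 Introduction

When an experiment is not available, the effect of an action has to be derived from observations and from assumptions about the system. A linear structural causal model (SCM) states these assumptions as equations $X=\Lambda^TX+\epsilon$. A graph specifies which direct effects $\lambda_{uv}$ and which error covariances $\omega_{uv}$ may be nonzero. The observed covariance matrix is

$$\Sigma=(I-\Lambda)^{-T}\Omega(I-\Lambda)^{-1},$$

and the *identification* problem asks which $\lambda_{uv}$ can be recovered from $\Sigma$.

Most efficient methods descend from the instrumental variable (Wright, 1928). They include instrumental sets (Brito and Pearl, 2002), the half-trek criterion (HTC; Foygel et al., 2012) and auxiliary variables (AVS; Chen et al., 2017). Kumor et al. (2019) subsumed the unconditioned versions of these methods with *instrumental cutsets* (IC). Kumor et al. (2020) extended IC to ACID, which is, to our knowledge, still the strongest polynomial-time method for general graphs. For tree-shaped graphs, complete efficient algorithms are known (Gupta and Bläser, 2024; van der Zander, 2026).

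Other methods are expensive. The TSID algorithm of Weihs et al. (2018) uses ratios of minors of $\Sigma$, and Kumor et al. (2019) proved that deciding whether the required sets, called tsIVs, exist is NP-complete. The complete algorithm of Dörfler et al. (2024) takes exponential time. Hollering et al. (2026) find all formulas of degree $d$ in time $(dn)^{O(d^2\log dn)}$. This is quasi-polynomial for fixed $d$, but determinantal formulas have degrees that grow with $n$.

| Method | Guaranteed to cover | Time |
|---|---|---|
| IC, ACID | formulas built from instruments | polynomial |
| Tree algorithms | everything, on trees only | polynomial |
| TSID | tsIV formulas | NP-complete search |
| Hollering et al. | all formulas of degree $d$ | $(dn)^{O(d^2\log dn)}$ |
| **Theorem 5.1** | **all formulas of degree $d$** | $\mathrm{poly}\big(n,\binom{d+\rho+1}{d}\big)$, randomized |
| Dörfler et al. | everything | exponential |

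*Table 1: Our result in relation to earlier methods.*

The hardness of finding a formula does not imply that its conclusion is hard to certify. We use this gap as follows.

- We give a sound test that is complete for formulas of degree $d$ on every acyclic graph. For bounded $\rho$ it runs in time polynomial in both $n$ and $d$ (Theorem 5.1).
- We derive a polynomial-time algorithm, DegID, that strictly subsumes IC and ACID. Under a graphical condition, it also subsumes every combination of tsIVs, auxiliary tsIVs and generalized instrumental sets (Theorem 5.3, Corollary 5.4).
- We show that the tsIV search stays NP-complete under that condition, even on graphs where ACID identifies nothing (Theorem 4.1).

The test certifies identifiability. We also obtain an explicit formula in polynomial time when the model has a bounded number of equality constraints (Theorem 5.2), but not in general.

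The method borrows two ideas. The first is that all solutions share a tangent space, which comes from rigidity theory (Connelly, 2005; Gortler et al., 2010; Garamvölgyi, 2023) and was applied to matrix completion by Király et al. (2015). The second is to expand one solution as a power series along a curve, as in polynomial system solving (Giusti et al., 2001), and to apply Wronskians to it, as in identifiability of differential equations (Dong et al., 2023). Our contribution is to combine them into a test with a completeness guarantee and the stated running time. General subfield membership tests rely instead on Gröbner bases (Demin and Pogudin, 2026).

## 2 Preliminaries

The causal graph $G=(V,D,B)$ has nodes $V=\{1,\dots,n\}$, directed edges $D$ and bidirected edges $B$. It is acyclic, and the nodes are numbered in topological order. We write $Pa(v)$ for the parents of $v$. Nodes joined by a bidirected edge are *siblings*. Two distinct nodes that are not siblings form a *missing pair*. The connected components of $(V,B)$ are the *districts*.

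We treat the free entries of $\Lambda$ and $\Omega$ as indeterminates, and put

$$L=\mathbb Q(\Lambda,\Omega),\qquad K=\mathbb Q(\Sigma)\subseteq L.$$

A coefficient $\lambda$ is *identifiable* if $\lambda\in K$. This is rational identifiability, and it implies generic identifiability. Throughout, $\Lambda^*$ is a set of coefficients already known to be identifiable. The other coefficients, and their edges, are *unknown*.

**Definition 2.1.** A coefficient $\lambda$ has a **formula of degree $d$ given $\Lambda^*$** if $\lambda=P(\Sigma)/Q(\Sigma)$, where $P,Q$ are polynomials of degree at most $d$ over $\mathbb Q(\Lambda^*)$ and $Q(\Sigma)\ne0$. It is **$d$-identifiable** if it ends a sequence of coefficients, each of which has a formula of degree $d$ given its predecessors.

The *flow graph* has a top vertex $v$ and a bottom vertex $v'$ for each node. It has edges $v\to p$ and $p'\to v'$ for $p\in Pa(v)$, and an edge $u\to v'$ whenever $u$ and $v$ are equal or siblings.

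**Definition 2.2** (Weihs et al., 2018). Let $S,T\subseteq V$ satisfy $|S|=|T|+1$, where $T$ contains neither $x$, nor $y$, nor a descendant of $y$. The sets form a **tsIV** for $\lambda_{xy}$ if

1. the flow graph has $|S|$ vertex-disjoint paths from $S$ to $T'\cup\{x'\}$, and
2. after deletion of $x'\to y'$, it does not have $|S|$ vertex-disjoint paths from $S$ to $T'\cup\{y'\}$.

TSID iterates this criterion, also deleting the known edges into $y'$. The *auxiliary tsIV* of Kumor et al. (2019) further allows variables from which known direct effects have been subtracted. Definition 2.1 covers all of these methods.

**Lemma 2.3.** *A coefficient identified by any combination of generalized instrumental sets (with or without auxiliary variables), HTC, AVS, IC, tsIVs and auxiliary tsIVs is $n^2$-identifiable. A coefficient identified by TSID alone has a formula of degree $n^2$ given $\emptyset$.*

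Our algorithms fail with probability at most $2^{-n}$, and statements about their output hold outside this event. All proofs are in the appendix.

## 3 Efficiently Removing Quadratic Constraints

We first set aside the part of the problem that is already linear. A node is *solved* if all its incoming coefficients are in $\Lambda^*$. Let $U$ be the set of unsolved nodes, and let $N$ be the set of missing pairs inside $U$. For a solved node $s$ and any node $v$, put $\gamma_{sv}=\mathrm{Cov}(\epsilon_s,X_v)$.

The **base field** $k\subseteq K$ is generated by $\Lambda^*$, all the $\gamma_{sv}$, and the $\sigma_{uv}$ for which $u,v\in U$ are equal or siblings. Let $\ell(v)$ be the largest number of unknown edges on a directed path ending at $v$.

**Lemma 3.1.** *There is a tuple $\xi$ of unknown coefficients, algebraically independent over $k$, such that $L=k(\xi)$ and:*

1. *every $\lambda_{uv}$ is a polynomial of degree at most $1$ in $k[\xi]$;*
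2. *every $\sigma_{uv}$ is a polynomial of degree at most $\ell(u)+\ell(v)$ in $k[\xi]$;*
3. *every $\sigma_{uv}$ is a $k$-linear combination of $1$ and the $\sigma_{ab}$ with $\{a,b\}\in N$.*

Let $\mathcal E\subseteq k[\xi]$ be the $k$-span of $1$ and the entries of $\Sigma$. Let $\mathcal Q\subseteq\mathcal E$ consist of the members of degree at most $2$. For either space $\mathcal V$, the number

$$\mathrm{ex}(\mathcal V)=\dim_k\mathcal V-1-\mathrm{trdeg}_k\,k(\mathcal V)$$

counts the independent nonlinear constraints that its members satisfy.

**Definition 3.2.** The **residual codimension** is $\rho(G,\Lambda^*)=\mathrm{ex}(\mathcal E)-\mathrm{ex}(\mathcal Q)$.

This number can be computed in randomized polynomial time. It can also be bounded by two simpler quantities. Let $h(G,\Lambda^*)$ be the number of pairs in $N$ that have an endpoint $v$ with $\ell(v)\ge2$. Let $r(G)=\binom{n+1}{2}-\mathrm{trdeg}_{\mathbb Q}K$ be the number of independent equality constraints that the model places on $\Sigma$.

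**Proposition 3.3.**

1. *$0\le\rho(G,\Lambda^*)\le h(G,\Lambda^*)$, and $h$ does not increase when $\Lambda^*$ grows. In particular, $\rho=0$ if no directed path contains two unknown edges.*
2. *$\rho(G,\emptyset)\le r(G)$.*

The next lemma explains why the constraints inside $\mathcal Q$ cost nothing, however many there are. We write $J_q$ for the Jacobian matrix of a tuple $q$ with respect to $\xi$.

**Lemma 3.4 (Slicing).** *Let $k$ have characteristic zero. Let $q,g$ be tuples in $k[\xi]$, where the entries of $q$ have degree at most $2$, and put*

$$\rho=|g|-(\operatorname{rank}J_{q,g}-\operatorname{rank}J_q).$$

*There are a field $k_1$ with $k\subseteq k_1\subseteq k(q)$ and subtuples $\zeta$ of $\xi$, $\varphi$ of $(q,g)$ and $\psi$ of $g$, such that:*

1. *$\zeta$ is algebraically independent over $k_1$, and $\xi$ is an affine function of $\zeta$ over $k_1$;*
2. *$\varphi$ is a transcendence basis of $k(q,g)$ over $k_1$, and $|\psi|=\rho$;*
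3. *every entry of $(q,g)$ is an affine function of $(\varphi,\psi)$ over $k_1$.*

The field $k_1$ records the tangent space to the image of $q$, which the data determine. Because $q$ is quadratic, the parameter values that share this tangent space fill out an affine space. Their image under $q$ is also dense in an affine space. This last fact is the classical linearity of the fibers of the Gauss map (Griffiths and Harris, 1979), and we prove the case we need directly.

### 3.1 Restricting to Districts

The decomposition of Tian (2005) lets us count paths and missing pairs inside one district at a time. For a district $C$, let $G_C$ keep all nodes of $G$, the directed edges into $C$ and the bidirected edges inside $C$. Its nodes outside $C$ receive new variances $\nu$. Let $\Sigma^C$ be its covariance matrix, and let $\Lambda^*_C$ be the set of known coefficients into $C$. We need the decomposition together with a degree bound.

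**Lemma 3.5.** *Let $\lambda$ belong to an edge into $C$. Then $\lambda$ is identifiable in $G$ if and only if it is identifiable in $G_C$. If it has a formula of degree $d$ given $\Lambda^*$ in $G$, then it is a ratio of polynomials of degree at most $nd$ in $\Sigma^C$ over $\mathbb Q(\Lambda^*_C,\nu)$.*

## 4 On tsIVs in Graphs without Instruments

Kumor et al. (2019) observe that IC solves the graphs in their hardness proof. That proof therefore leaves open whether the search is hard in the cases where it is needed. We show that it is, already when $\rho=0$.

Call a graph **two-layer** if its nodes split into *treatments* and *outcomes* such that:

- every directed edge leads from a treatment to an outcome;
- every outcome has a parent;
- every treatment is a sibling of every outcome.

These graphs have $h=0$. Moreover, every node can be reached from every outcome $y$ by a *half-trek*, here a bidirected edge followed by at most one directed edge. The first identification made by HTC, AVS, IC or ACID requires an observed variable that cannot be reached from $y$ by a half-trek. So these algorithms identify nothing on a two-layer graph.

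**Theorem 4.1.** *Deciding whether a given coefficient has a tsIV is NP-complete on two-layer graphs.*

Even an exhaustive search for tsIVs misses formulas of low degree. Let $G_m$ be the two-layer graph with $2m+1$ outcomes, each having $m$ treatments of its own, and with no bidirected edges beyond the required ones.

**Proposition 4.2.** *No coefficient of $G_m$ has a tsIV, but every coefficient has a formula of degree $m(2m+1)\le n$ given $\emptyset$.*

For $m\ge2$ the outcomes have several parents, so the algorithms for trees do not apply either.

## 5 The Bounded-Degree Identification Criterion

After slicing, the covariances are affine functions of free coordinates $\varphi$ and of only $\rho$ further quantities $\psi$. Now move the free coordinates along a generic line. A formula of degree $d$ in all the covariances becomes a formula of degree $d$ in $\rho+1$ quantities, namely $\psi$ and the position on the line. Whether such a formula exists is a question of linear dependence, which a Wronskian answers.

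For a derivation $\partial$ and a list $a=(a_1,\dots,a_t)$, let $\mathrm{Wr}(a)$ be the matrix $(\partial^{i-1}a_j)_{1\le i,j\le t}$.

**Algorithm 1:** Test$(G,\Lambda^*,\lambda,d)$

1. Choose $q,g$ so that $(1,q)$ is a basis of $\mathcal Q$ and $(1,q,g)$ is a basis of $\mathcal E$.
2. Compute $\zeta,\varphi,\psi$ as in Lemma 3.4. If $\zeta$ is empty, accept.
3. If $\lambda$ is transcendental over $k_1(\varphi)$, reject.
4. Extend $\varphi$ by a subtuple $\eta$ of $\zeta$ to a transcendence basis $w=(w_1,\dots,w_e)$ of $L$ over $k_1$.
5. Put $c_1=1$ and take new indeterminates $c_2,\dots,c_e$. Let $\partial$ be the derivation of $L(c)$ over $k_1(c)$ with $\partial w_i=c_i$.
6. Let $\mu$ list the monomials of degree at most $d$ in $(w_1,\psi)$. Accept if and only if
$$\operatorname{rank}\mathrm{Wr}(\mu,\lambda\mu)<2\operatorname{rank}\mathrm{Wr}(\mu).$$

The *quadratic version* of the test discards $g$ after step 1.

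**Theorem 5.1 (Bounded-Degree Criterion).** *Let $G$ be any acyclic mixed graph, $\Lambda^*$ a set of identifiable coefficients, $\lambda$ an unknown coefficient and $d\ge1$. Put $\rho=\rho(G,\Lambda^*)$.*

1. *If Algorithm 1 accepts, then $\lambda$ is identifiable.*
2. *If $\lambda$ is a ratio of polynomials of degree at most $d$ in $\Sigma$ over $k$, then Algorithm 1 accepts. This includes every formula of degree $d$ given $\Lambda^*$.*
3. *Algorithm 1 runs in randomized time polynomial in $n$ and $\binom{d+\rho+1}{d}$.*

*The quadratic version runs in randomized time polynomial in $n$ and $d$ on every graph. It satisfies (1), and it satisfies (2) for polynomials in the members of $\mathcal Q$.*

For fixed $d$ the time is polynomial on all graphs, although plain interpolation achieves that too. The substance of the theorem is that, for fixed $\rho$, the degree can be any polynomial in $n$. The space of candidate formulas then has exponential dimension.

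There is no conflict with Theorem 4.1, since the test may also accept coefficients that have no tsIV. A rejection rules out formulas of degree $d$, but it does not prove non-identifiability.

If the slicing step is omitted, the test can be made to return an estimator.

**Theorem 5.2.** *Suppose $\lambda$ has a formula of degree $d$ given $\emptyset$. Then an arithmetic circuit that computes $\lambda$ from $\Sigma$ can be constructed in randomized time polynomial in $n$ and $\binom{d+r(G)+1}{d}$.*

### 5.1 Efficient Algorithm for Arbitrary Graphs

Fix an integer $j\ge0$, and let $\mathcal G$ consist of $G$ and the graphs $G_C$. For $H\in\mathcal G$, the procedure Step$(H,\Lambda^*)$ restricts $\Lambda^*$ to $H$, tests every unknown coefficient of $H$ with degree $nd$, and returns those accepted. It uses the full test if $\rho(H,\Lambda^*)\le j$, and the quadratic version otherwise.

**Algorithm 2:** DegID$(G,d,j)$

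1. Set $\Lambda^*\leftarrow\mathrm{ACID}(G)\cup\bigcup_{H\in\mathcal G}\mathrm{Step}(H,\emptyset)$.
2. Repeat $\Lambda^*\leftarrow\Lambda^*\cup\bigcup_{H\in\mathcal G}\mathrm{Step}(H,\Lambda^*)$ until nothing changes.
3. Return $\Lambda^*$.

**Theorem 5.3.** *On every acyclic mixed graph, DegID runs in randomized time $(nd)^{O(j+1)}$. Its output $\Lambda^*$ contains only identifiable coefficients, and contains the output of ACID. Furthermore:*

1. *No coefficient outside $\Lambda^*$ has a formula of degree $d$ given $\Lambda^*$ that uses only covariances $\sigma_{uv}$ with $\ell(u)+\ell(v)\le2$.*
2. *If $h(G_C,\Lambda^*_C)\le j$, then $\Lambda^*$ contains every $d$-identifiable coefficient into the district $C$.*
3. *If $r(G)\le j$, then $\Lambda^*$ contains every coefficient with a formula of degree $d$ given $\emptyset$.*

**Corollary 5.4.** *For $d=n^2$ and fixed $j$, DegID runs in randomized polynomial time and strictly subsumes IC and ACID. It subsumes TSID whenever $r(G)\le j$. It subsumes every combination of the criteria in Lemma 2.3 whenever each $G_C$ has $h\le j$ after ACID is run. This includes all two-layer graphs.*

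## 6 Conclusion

We have shown that the conclusions of all low-degree identification formulas can be certified without searching for any of them. This gives a polynomial-time algorithm stronger than instrumental and auxiliary cutsets, which also covers tsIVs on graphs where they are NP-hard to find. The full test is not polynomial when $d$ and $\rho$ are both large. Whether some polynomial-time algorithm subsumes TSID on every graph remains open, as does the efficient construction of a formula whenever the test accepts.

## A Appendix

### A.1 Results from Earlier Work

All fields have characteristic zero. We use the following standard facts.

**(F1)** The transcendence degree over $k$ of a tuple in $k(\xi)$ equals the rank of its Jacobian. Also, elements $a_1,\dots,a_t$ of an extension of $k$ are algebraically independent over $k$ if there are derivations $\partial_i$ over $k$ for which $(\partial_ia_j)$ is the identity matrix.

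**(F2)** A field $F_0$ is algebraically closed in every purely transcendental extension. If $F_0$ is algebraically closed in $F$ and $z$ is a family of indeterminates over $F$, then $F_0(z)$ is algebraically closed in $F(z)$.

**(F3)** Elements of a differential field are linearly dependent over its constants if and only if their Wronskian determinant vanishes (Kaplansky, 1957). Hence $\operatorname{rank}\mathrm{Wr}(a)$ is the dimension of the span of $a$ over the constants, and the kernel of $\mathrm{Wr}(a)$ has a basis of constant vectors.

**(F4)** Whether a division-free arithmetic circuit over $\mathbb Z$ computes the zero polynomial can be decided in randomized polynomial time, with no assumption on its degree (Schwartz, 1980; Ibarra and Moran, 1983).

We also need the Zariski–Matsusaka lemma, which is the algebraic form of Bertini's theorem. We include the classical argument.

**Lemma A.1.** *Let $F$ be finitely generated over $F_0$, with $F_0$ algebraically closed in $F$. Let $a,b\in F$ be algebraically independent over $F_0$, and let $c$ be an indeterminate. Then $F_0(c,a-cb)$ is algebraically closed in $F(c)$.*

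*Proof.* Adjoin indeterminates $c_1,c_2,\dots$ to both fields, obtaining $\tilde F_0\subseteq\tilde F$. By (F2), $\tilde F_0$ is algebraically closed in $\tilde F$. Put $z_i=a-c_ib$, and let $E_i$ be the algebraic closure of $\tilde F_0(z_i)$ in $\tilde F$.

The fields $E_i(b)$ lie between $\tilde F_0(a,b)$ and its algebraic closure in $\tilde F$, which is a finite separable extension. There are finitely many such fields, so for some $i\ne j$ we have $E_i(b)=E_j(b)=E_j(z_i)$. The element $z_i$ is transcendental over $E_j$. By (F2), $\tilde F_0(z_i)$ is algebraically closed in $E_j(z_i)\supseteq E_i$. Thus $E_i=\tilde F_0(z_i)$.

An element of $F(c_i)$ that is algebraic over $F_0(c_i,z_i)$ therefore lies in a purely transcendental extension of $F_0(c_i,z_i)$. By (F2) it lies in $F_0(c_i,z_i)$. ∎

**Proof of Lemma 2.3.** One step of any listed criterion solves a nonsingular system of at most $n$ linear equations. Clear the denominators of any partial covariances. Each entry of the system is then a $\mathbb Q(\Lambda^*)$-linear combination of determinants of order at most $n$ in the covariances of observed or auxiliary variables. These covariances are linear in $\Sigma$ over $\mathbb Q(\Lambda^*)$. Cramer's rule gives a formula of degree $n^2$.

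Each step of TSID at a node $y$ is a linear equation in one new coefficient into $y$ and the earlier coefficients into $y$. Its entries are minors of $\Sigma$, and the entry for the new coefficient is nonzero. Together the steps at $y$ form a nonsingular triangular system, and Cramer's rule applies again. ∎

### A.2 The Residual System

**Proof of Lemma 3.1.** For every missing pair $\{s,v\}$ with $s$ solved and $v\in U$,

$$\gamma_{sv}=\sum_{p\in Pa(v)}\lambda_{pv}\gamma_{sp}.\tag{1}$$

This is a linear system over $k$ in the unknown coefficients. Let $\xi$ be its free variables after Gaussian elimination. Then every coefficient is affine in $\xi$ over $k$.

If $u$ is solved, then

$$\sigma_{uv}=\gamma_{uv}+\sum_{p\in Pa(u)}\lambda_{pu}\sigma_{pv}.\tag{2}$$

If $\{u,v\}\in N$, then $\mathrm{Cov}(\epsilon_u,\epsilon_v)=0$ gives

$$\sigma_{uv}=\sum_{a\in Pa(u)}\lambda_{au}\sigma_{av}+\sum_{b\in Pa(v)}\lambda_{bv}\sigma_{ub}-\sum_{a\in Pa(u)}\sum_{b\in Pa(v)}\lambda_{au}\lambda_{bv}\sigma_{ab}.\tag{3}$$

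Up to symmetry, all remaining entries of $\Sigma$ lie in $k$. We have $\deg\lambda_{pv}\le\ell(v)-\ell(p)$, so induction on $u+v$ proves statements 2 and 3. Since $\Omega=(I-\Lambda)^T\Sigma(I-\Lambda)$, we also get $L=k(\xi)$.

It remains to prove that $\xi$ is algebraically independent over $k$. Put $Y_v=\epsilon_v$ for solved $v$ and $Y_v=X_v$ otherwise, and let $\Gamma_{uv}=\mathrm{Cov}(Y_u,Y_v)$. Then $\Gamma_{uv}-\omega_{uv}$ is a $\mathbb Q[\Lambda]$-linear combination of the $\omega_{ab}$ with $a+b<u+v$. So $\Lambda$, together with the $\Gamma_{uv}$ for $u,v$ equal or siblings, is an algebraically independent set of generators of $L$.

Let $\delta$ solve the homogeneous version of (1), with $\delta=0$ on $\Lambda^*$. Define a derivation $\partial$ of $L$ by $\partial\lambda_{pv}=\delta_{pv}$ and by $\partial\Gamma_{uv}=0$ on these generators. We show that $\partial\gamma_{sv}=0$ by induction on $v$.

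- If $v$ is solved, then $\gamma_{sv}=\Gamma_{sv}+\sum_p\lambda_{pv}\gamma_{sp}$. Here $\Gamma_{sv}$ is zero or a generator, and each $\lambda_{pv}$ is in $\Lambda^*$.
- If $v\in U$ is a sibling of $s$, then $\gamma_{sv}=\Gamma_{sv}$ is a generator.
- Otherwise (1) gives $\partial\gamma_{sv}=\sum_p\delta_{pv}\gamma_{sp}=0$.

The other generators of $k$ are killed by definition, so $\partial$ is a derivation over $k$. We may choose $\delta$ to be $1$ on any one free variable and $0$ on the others. Now (F1) applies. ∎

**Proof of Proposition 3.3.** By definition,

$$\rho=(\dim\mathcal E-\dim\mathcal Q)-\big(\mathrm{trdeg}_k\,k(\mathcal E)-\mathrm{trdeg}_k\,k(\mathcal Q)\big).\tag{4}$$

Hence $0\le\rho\le\dim\mathcal E-\dim\mathcal Q$. By Lemma 3.1, $\mathcal E$ is spanned by $\mathcal Q$ and the covariances of the $h$ counted pairs, so $\rho\le h$. Enlarging $\Lambda^*$ can only shrink $N$ and decrease $\ell$.

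If $\Lambda^*=\emptyset$, the solved nodes are those without parents. Then $k$ is generated by the $\binom{n+1}{2}-|N|$ entries of $\Sigma$ outside $N$. Therefore

$$|N|-\mathrm{trdeg}_kK\le r(G).\tag{5}$$

Since $\dim\mathcal E-1\le|N|$ and $k(\mathcal E)=K$, we get $\rho\le\mathrm{ex}(\mathcal E)\le r(G)$. ∎

**Proof of Lemma 3.4.** Write $L=k(\xi)$ and $J=J_q$. For $a\in L^{|\xi|}$, let $\partial_a=\sum_ia_i\,\partial/\partial\xi_i$. As $q$ is quadratic, $\beta(a,b)=(\partial_aJ)b$ is a symmetric bilinear map with coefficients in $k$, and

$$J(\xi+a)=J+\beta(a,\cdot),\qquad q(\xi+a)=q+Ja+\tfrac12\beta(a,a).$$

Let the rows of $W$ be the reduced echelon basis of the left kernel of $J$. Let $k_1$ be generated over $k$ by the entries of $W$, and put

$$F=\{a\in L^{|\xi|}:W\beta(a,b)=0\text{ for all }b\}.$$

Differentiating $WJ=0$ gives, for all $a$ and $b$,

$$(\partial_aW)Jb+W\beta(a,b)=0.\tag{6}$$

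In particular, $\ker J\subseteq F$.

*Step 1: $k_1\subseteq k(q)$.* Choose a transcendence basis of $k(q)$ over $k$ among the entries of $q$. The corresponding rows of $J$ are independent. Differentiating minimal polynomials expresses every other row as a combination of them with coefficients in $k(q)$. So the left kernel has a basis over $k(q)$, and its reduced echelon basis also has entries in $k(q)$.

*Step 2: statement 1.* The equations $WJ(Z)=0$ in a vector $Z$ are affine over $k_1$, and their solution set is $\xi+F$. Gaussian elimination gives

$$\xi=\xi^\circ+\Xi\zeta.$$

Here $\zeta$ consists of the free coordinates, $\xi^\circ$ and $\Xi$ have entries in $k_1$, and the columns of $\Xi$ are a basis of $F$.

Let $a\in F$. By (6), the rows of $\partial_aW$ lie in the left kernel of $J$. They vanish in the pivot columns of $W$, so $\partial_aW=0$. Thus the columns of $\Xi$ define derivations over $k_1$ that are dual to $\zeta$. By (F1), $\zeta$ is algebraically independent over $k_1$.

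*Step 3: $\beta(F,F)\subseteq JF$.* Let $v,v'\in F$. Since $W\beta(v,v')=0$, we have $\beta(v,v')=Jb$ for some $b$. Applying any $\partial_a$ to $W\beta(v,v')=0$ gives

$$(\partial_aW)\beta(v,v')+W\beta(\partial_av,v')+W\beta(v,\partial_av')=0.$$

The last two terms vanish because $v',v\in F$. So $(\partial_aW)Jb=0$, and (6) gives $W\beta(a,b)=0$. As $a$ was arbitrary, $b\in F$.

*Step 4: statements 2 and 3.* By Step 3, $q(\xi+v)\in q+JF$ for every $v\in F$. Consider the vector $q(\xi^\circ+\Xi Z)$ of polynomials in $Z$ over $k_1$. Since $L$ is infinite, the coefficient vector of each nonconstant monomial lies in $JF$. Modulo constants, the entries of $q$ therefore span a $k_1$-space of dimension at most $\dim JF=\operatorname{rank}J\Xi$.

The matrix $J\Xi$ is the Jacobian of $q$ with respect to $\zeta$. Choose entries of $q$ that give a row basis of it. They are algebraically independent over $k_1$, and hence linearly independent modulo constants. By the dimension bound, every entry of $q$ is an affine function of them.

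Extend this choice by entries of $g$ to a row basis of $J_{q,g}\Xi$. Call the result $\varphi$, and let $\psi$ be the rest of $g$. Statement 3 follows, and $\varphi$ is a transcendence basis by (F1). Finally, $\ker J_{q,g}\subseteq\ker J\subseteq F$ implies

$$\operatorname{rank}J_{q,g}\Xi-\operatorname{rank}J\Xi=\dim\ker J-\dim\ker J_{q,g}=\operatorname{rank}J_{q,g}-\operatorname{rank}J.$$

So $|\psi|=\rho$. ∎

**Proof of Lemma 3.5.** The matrix $\Omega$ is block diagonal over the districts. Therefore

$$\Sigma^{-1}=\sum_C\Theta_C,\qquad \Theta_C=(I-\Lambda)_{V,C}\,\Omega_{C,C}^{-1}\,\big((I-\Lambda)_{V,C}\big)^T,$$

and $(\Sigma^C)^{-1}=\Theta_C+\sum_{v\notin C}e_ve_v^T/\nu_v$, where $e_v$ is a standard basis vector.

Factor $\Omega^{-1}=R\Delta R^T$ block by block, with $R$ unit upper triangular and $\Delta$ diagonal. Put $\tilde R=(I-\Lambda)R$. Then $\tilde R\Delta\tilde R^T$ is the unique factorization of this form of $\Sigma^{-1}$, so $\tilde R$ and $\Delta$ have entries in $K$. The same then holds for $\Theta_C=\tilde R_{V,C}\Delta_{C,C}(\tilde R_{V,C})^T$. Hence $\mathbb Q(\Sigma^C)\subseteq K(\nu)$. Since $K(\nu)\cap L=K$, identifiability in $G_C$ implies identifiability in $G$.

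For the converse, write $\Sigma^{-1}=(\Sigma^C)^{-1}+E$. The matrix $E$ depends only on $\nu$ and on the parameters $\theta'$ of the other districts. Then

$$\Sigma=(I+\Sigma^CE)^{-1}\Sigma^C.$$

The entries on the right are ratios of polynomials of degree at most $n$ in $\Sigma^C$, with a common denominator. Substitute them into a formula of degree $d$ and clear denominators. This gives $\lambda\tilde Q(\Sigma^C)=\tilde P(\Sigma^C)$ with $\tilde Q(\Sigma^C)\neq0$, where $\tilde P,\tilde Q$ have degree at most $nd$ and coefficients in $\mathbb Q(\Lambda^*_C,\nu)[\theta']$.

The variables $\theta'$ are algebraically independent over the parameters of $G_C$. Compare the coefficients of a monomial in $\theta'$ that occurs in $\tilde Q(\Sigma^C)$. This gives the required formula. The case $\Lambda^*=\emptyset$ shows that identifiability in $G$ implies identifiability in $G_C$, because the $\nu_v$ are entries of $\Sigma^C$. ∎

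### A.3 Hardness of tsIVs on Two-Layer Graphs

**Lemma A.2.** *Suppose $\lambda_{xy}$ has a tsIV in a two-layer graph. Then there are nonempty sets $A_1,A_2$ of outcomes, with $y\in A_2$, such that all pairs in $A_1\times A_2$ are missing and*

$$|A_2|-1\ge|Pa(A_1)|,\qquad |A_1|\ge|Pa(A_2)|.$$

*Proof.* Let $(S,T)$ be the tsIV, and delete $x'\to y'$ from the flow graph. By Menger's theorem, a set $Z$ of at most $|T|$ vertices meets every path from $S$ to $T'\cup\{y'\}$.

Fix $|T|+1$ disjoint paths from $S$ to $T'\cup\{x'\}$. They avoid $y'$, which has no outgoing edge, so they survive the deletion. Each of the $|T|$ paths ending in $T'$ meets $Z$. Hence each contains exactly one vertex of $Z$, and $Z$ has no other vertices. In particular, $y'\notin Z$, and the path to $x'$ avoids $Z$.

Let $A_1$ be the set of nodes whose top vertex can be reached from $S$ while avoiding $Z$. Let $A_2$ be the set of nodes whose bottom vertex can reach $T'\cup\{y'\}$ while avoiding $Z$. Then $A_1\ne\emptyset$ and $y\in A_2$. No edge leads from $A_1$ to $A_2'$, so all pairs in $A_1\times A_2$ are missing. Every treatment is a sibling of every outcome. It follows first that $A_1$, and then that $A_2$, consists of outcomes.

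Let $p\in Pa(A_1)$. Since $p\notin A_1$, its top vertex is in $Z$ and lies on one of the fixed paths. As $p$ has no parents, the next vertex on that path is a bottom vertex, and its node is in $A_2\setminus\{y\}$. Different $p$ lie on different paths. This proves the first inequality.

Similarly, each $p\in Pa(A_2)\setminus\{x\}$ has $p'\in Z$, and the vertex before $p'$ on its path is a top vertex in $A_1$. The vertex before $x'$ on the remaining path is one more member of $A_1$. This proves the second inequality. ∎

**Proof of Theorem 4.1.** A tsIV is verified by two flow computations, so the problem is in NP. We reduce from the NP-complete problem of deciding whether a bipartite graph $(V_1,V_2,E_0)$ contains $K_{m,m}$, where $1\le m\le|V_1|$ (Garey and Johnson, 1979, problem GT24).

The treatments are $x$ and two sets $P_1,P_2$ of size $m$. The outcomes are $V_1\cup\{a_0\}\cup V_2\cup\{y\}$. The nodes in $V_1\cup\{a_0\}$ have parents $P_1$, those in $V_2$ have parents $P_2$, and $y$ has parents $P_2\cup\{x\}$. The missing pairs are exactly

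$$E_0\ \cup\ (\{a_0\}\times V_2)\ \cup\ ((V_1\cup\{a_0\})\times\{y\}).$$

Suppose $I_1\times I_2\subseteq E_0$ with $|I_1|=|I_2|=m$. Put $S=I_1\cup\{a_0\}\cup P_1$ and $T=I_2\cup P_2$. Bidirected edges match $P_1$ to $I_2'$, and match $I_1\cup\{a_0\}$ to $P_2'\cup\{x'\}$. This gives $2m+1$ disjoint paths. After deletion of $x'\to y'$, a path from $S$ to $T'\cup\{y'\}$ that avoids $P_1\cup P_2'$ would be a single edge from $I_1\cup\{a_0\}$ to $I_2'\cup\{y'\}$. No such edge exists. So $P_1\cup P_2'$ is a cut of size $2m$, and $(S,T)$ is a tsIV.

Conversely, suppose a tsIV exists, and take $A_1,A_2$ from Lemma A.2. The list of missing pairs forces $A_1\subseteq V_1\cup\{a_0\}$ and $A_2\subseteq V_2\cup\{y\}$. The two inequalities give $|A_1|,|A_2|\ge m+1$. So $A_1\setminus\{a_0\}$ and $A_2\setminus\{y\}$ contain a $K_{m,m}$. ∎

**Proof of Proposition 4.2.** A tsIV would give $|A_2|-1\ge m|A_1|\ge m^2|A_2|$ by Lemma A.2, which is impossible.

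Distinct treatments are uncorrelated. So for outcomes $y_i\ne y_j$, equation (3) reads

$$\sigma_{y_iy_j}=\sum_{x\in Pa(y_i)}\lambda_{xy_i}\sigma_{xy_j}+\sum_{x\in Pa(y_j)}\lambda_{xy_j}\sigma_{xy_i}.$$

This is a square linear system of order $m(2m+1)$. Its nonzero entries are distinct indeterminates, since $\sigma_{xy_j}=\omega_{xy_j}$ for $x\notin Pa(y_j)$. For $1\le s\le m$, assign the $s$-th treatment of $y_i$ to the equation of the pair $\{i,i+s\}$, with indices modulo $2m+1$. This is a perfect matching of nonzero entries, so the determinant is nonzero. Cramer's rule gives the formulas. ∎

### A.4 The Bounded-Degree Criterion

**Lemma A.3.** *In step 5 of Algorithm 1, put $b_i=w_i-c_iw_1$ for $2\le i\le e$. The field of constants of $\partial$ is $k_2=k_1(c,b)$.*

*Proof.* By Lemma 3.4, $L=k_1(\zeta)$ is purely transcendental over $k_1$. So $k_1$ is algebraically closed in $L$. Apply Lemma A.1 successively to the pairs $(w_i,w_1)$ for $i=2,\dots,e$. Each pair is algebraically independent over the base field produced by the preceding applications. We conclude that $k_2$ is algebraically closed in $L(c)$.

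The derivation $\partial$ kills $k_2$, and $L(c)$ is algebraic over $k_2(w_1)=k_1(c,w)$. If some constant were transcendental over $k_2$, then $L(c)$ would be algebraic over the constants, forcing $\partial=0$. But $\partial w_1=1$. So every constant is algebraic over $k_2$, and hence belongs to $k_2$. ∎

**Proof of Theorem 5.1.** We treat both versions together. Put $K'=k(q,g)\subseteq K$, with $g$ empty in the quadratic version. Lemma 3.4 gives $K'=k_1(\varphi,\psi)$. By (4) and (F1), $|\psi|=\rho(G,\Lambda^*)$ in the full version, and $|\psi|=0$ in the quadratic version.

If $\zeta$ is empty, then $L=k_1\subseteq K'$, so acceptance in step 2 is correct. If step 3 rejects, then $\lambda\notin K'$, so no formula of the stated kind exists. Assume from now on that the algorithm reaches step 6. In particular, $\lambda$ is algebraic over $K'$.

Let $\mathcal M$ be the $k_2$-span of $\mu$. By (F3) and Lemma A.3, the algorithm accepts exactly when $\dim(\mathcal M+\lambda\mathcal M)<2\dim\mathcal M$. Since $\lambda\ne0$, this means that

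$$\lambda Q=P\quad\text{for some }P,Q\in\mathcal M\text{ with }Q\ne0.\tag{7}$$

*Soundness.* If (7) holds, then $\lambda\in k_2(w_1,\psi)=K'(\eta,c)$. The field $K'$ is algebraic over $k_1(\varphi)$, so $\eta,c_2,\dots,c_e$ are algebraically independent over $K'$. As $\lambda$ is algebraic over $K'$, (F2) gives $\lambda\in K'\subseteq K$.

*Completeness.* By Lemma 3.4, each entry of $(q,g)$ is affine in $(\varphi,\psi)$ over $k_1$. Each entry of $\varphi$ is either $w_1$ or some $w_i=b_i+c_iw_1$. So every polynomial of degree at most $d$ in $(q,g)$ over $k$ has its value in $\mathcal M$. Every member of $\mathcal E$, or of $\mathcal Q$ in the quadratic version, is affine in $(q,g)$ over $k$. A formula of the stated kind therefore gives (7).

*Running time.* Let $M=\binom{d+|\psi|+1}{d}$ be the length of $\mu$. We first count arithmetic operations and zero tests in a rational function field over $\mathbb Q$.

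The generators of $k$ are computed from $\Lambda$ and $\Omega$ with polynomially many operations. Equations (1)–(3) give polynomial-size circuits, with constants in $k$, for all coefficients and covariances as polynomials in $\xi$. Their degrees are at most $2n$. Their derivatives and homogeneous parts also have polynomial-size circuits.

To find the $k$-linear relations among $t$ such polynomials, evaluate them at $t$ independent copies of $\xi$. The rank of the resulting matrix is the dimension of their span. So the reduced echelon basis of its kernel is a basis of the relations over $k$. Apply this to $1$ and the covariances, and then to their parts of degree at least $3$. This carries out step 1. Two Jacobian ranks then give $\rho$.

Steps 2–4 are Gaussian eliminations on matrices of polynomial size, by (F1) and the proof of Lemma 3.4. They also express $w$, $\psi$ and $\lambda$ by circuits as polynomials in $\zeta$ over $k_1$.

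For step 6, consider the Taylor map

$$\mathcal T(a)=\sum_{i\ge0}(\partial^ia)\,\tau^i/i!.$$

It is a ring homomorphism from $L(c)$ to $L(c)[[\tau]]$ that fixes $k_1$. Write $w=\tilde w(\zeta)$, with $\tilde w$ a vector of polynomials over $k_1$. Then

$$\tilde w(\mathcal T\zeta)=w+c\tau.$$

Given the lower coefficients, the coefficient of $\tau^i$ in $\mathcal T\zeta$ solves a linear system with the invertible matrix $\partial w/\partial\zeta$. We compute $\mathcal T\zeta$ modulo $\tau^{2M}$ in this way, and substitute it into $\mu$ and $\lambda\mu$. This yields both Wronskian matrices, and their ranks, with $\mathrm{poly}(n,M)$ operations.

Finally, store each field element as a numerator and a denominator in one shared division-free circuit. Each operation adds a constant number of gates. Each zero test is decided by (F4), repeated often enough that the total error is at most $2^{-n}$. The number of bit operations is $\mathrm{poly}(n,M)$. ∎

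**Proof of Theorem 5.2.** Run Algorithm 1 with $\Lambda^*=\emptyset$, with $q$ empty, and with $g=(\sigma_{ab})_{\{a,b\}\in N}$. Then $k_1=k$ and $\zeta=\xi$, and $|\psi|\le r(G)$ by (5). The preceding proof applies unchanged, so the algorithm accepts within the stated time. The generators of $k$ and the entries of $\varphi$ and $\psi$ are all entries of $\Sigma$. If $\xi$ is empty, solving (1) already gives the circuit.

Otherwise, select from $\mu$ a basis $\mu_0$ of $\mathcal M$, and take a vector $\pi$ in the reduced echelon basis of the kernel of $\mathrm{Wr}(\mu_0,\lambda\mu_0)$. It lists, up to sign, the coefficients of a pair $P,Q$ satisfying (7). By (F3), $\pi=\pi(c,b)$ is a vector of rational functions over $k$. The computation supplies a circuit $\mathcal C(\xi,c)$ for $\pi$, whose constants are computed from the generators of $k$.

The input $\xi$ is not observed, so we replace it by another point over the same line. Take a new copy $\xi^0$ of $\xi$, and put

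$$w^0=\tilde w(\xi^0),\qquad \hat c_i=\frac{w_i-w_i^0}{w_1-w_1^0}\quad(2\le i\le e).$$

Each of the tuples $(\xi,\hat c)$ and $(\xi^0,\hat c)$ is algebraically independent over $k$. So both can be substituted into $\mathcal C$, and (7) remains valid with $\hat c$ in place of $c$. Since $w_i-\hat c_iw_1=w_i^0-\hat c_iw_1^0$, we have $\mathcal C(\xi^0,\hat c)=\mathcal C(\xi,\hat c)$.

Thus $\lambda=P/Q$ is computed by a circuit with inputs $\Sigma$, $\eta$ and $\xi^0$. The tuple $(\eta,\xi^0)$ is algebraically independent over $K$, and $\lambda\in K$. We may therefore substitute any integers for $\eta$ and $\xi^0$ that keep all divisors nonzero. Degrees are at most exponential in the circuit size, so random integers with polynomially many bits succeed with the required probability (Schwartz, 1980). ∎

### A.5 The Algorithm DegID

**Proof of Theorem 5.3.** Soundness follows by induction from the soundness of ACID, Theorem 5.1 and Lemma 3.5. There are at most $|D|+1$ rounds, each with polynomially many tests. Each test has $|\psi|\le j$ and so takes time $(nd)^{O(j+1)}$. Repetition keeps the total error below $2^{-n}$.

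In the last round no test accepts. By Lemma 3.1, the covariances in statement 1 belong to $\mathcal Q$. So statement 1 follows from Theorem 5.1, applied to $G$ in that round.

For statement 2, Proposition 3.3 shows that the last round uses the full test on $G_C$. Take a sequence as in Definition 2.1, and suppose that $\lambda$ is its first coefficient into $C$ that lies outside $\Lambda^*$. All its predecessors into $C$ lie in $\Lambda^*_C$. By Lemma 3.5, $\lambda$ is a ratio of polynomials of degree at most $nd$ in $\Sigma^C$ over $\mathbb Q(\Lambda^*_C,\nu)$. This field is contained in the base field of $(G_C,\Lambda^*_C)$, because $\nu_v=\gamma_{vv}$ for $v\notin C$. So the last round accepts $\lambda$, a contradiction.

For statement 3, Proposition 3.3 shows that Step$(G,\emptyset)$ uses the full test, and Theorem 5.1 applies. ∎

**Proof of Corollary 5.4.** The output of DegID contains that of ACID, which contains that of IC (Kumor et al., 2020). On $G_m$, neither ACID nor TSID identifies any coefficient. DegID identifies all of them, by Proposition 4.2 and Theorem 5.3(2). The remaining claims follow from Lemma 2.3, Theorem 5.3 and the monotonicity of $h$. ∎
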